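# The Optimal Trade-off Between Accuracy and Fairness in Discrete Net-Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid operator balances supply and demand by selecting a discrete curtailment strategy for every node in every interval. Without fairness constraints, the curtailment targets can be met to any accuracy $\epsilon$ at no more than the optimal cost. With per-node curtailment budgets, this guarantee was not known. We determine, up to constant factors, how far the budgets must be relaxed to recover it.

Suppose that no single strategy uses more than a fraction $\beta\le1$ of its node's budget. For $\epsilon\le\beta/2$, we give a randomized algorithm that, on every feasible instance, meets all targets and the aggregate curtailment limit within a factor $1\pm\epsilon$ at no more than the optimal cost. It misses each node's budget range by at most a fraction $\delta$ of the budget, where $\delta\ln(1+\delta)=O(\beta\ln(1/\epsilon))$. Its expected runtime is polynomial for every fixed $\epsilon$. When $\epsilon$ is below a fixed power of $\beta/2$, we prove that improving this bound by more than a constant factor is NP-hard. In particular, for unrestricted instances the best budget factor is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ as $\epsilon\to0$, unless NP = RP.

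## 1 Introduction

A grid with substantial solar generation alternates between shortage and surplus. Its operator can respond by curtailing loads or by disconnecting PV modules. Both controls are discrete, so choosing them is a combinatorial problem.

Cost is not the only concern. The cheapest schedule may curtail the same customers repeatedly. Kuppannagari, Kannan and Prasanna [1, 2] therefore assign each node a budget range for its total curtailment over the horizon.

Their paper [1] gives two offline algorithms. The first ignores budgets. It meets the targets within any desired accuracy and costs no more than the optimum. The second includes budgets and assumes linear or quadratic costs. It loses a factor of two on the upper limits and a factor of two or four on cost, and in general it has no guarantee on the targets. This leaves a basic question: can the accuracy of the first algorithm be combined with fairness, and at what price?

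We answer this question with matching upper and lower bounds for small $\epsilon$, assuming NP ≠ RP. The price does not depend on the number of nodes, the length of the horizon, or the cost function. It depends only on the accuracy and on the share of a budget that one action can consume.

## 2 Related Works

One group of methods rounds the natural linear program with additive error. It includes the theorems of Beck and Fiala [3] and Karp et al. [4], generalized assignment [5], and recent work on demand matching [6]. The error is proportional to the largest item. In our setting, one strategy can be as large as an interval's target, so these methods may lose the entire target. Covering and packing algorithms [7] meet covering constraints, but lose a logarithmic factor in cost.

A second group samples a complete plan for each interval. Independent sampling [8] gives a budget error that grows with the number of nodes. Partial resampling, which Harris and Srinivasan [9] developed from the Moser–Tardos algorithm [10], replaces the number of nodes by the total normalized load of a plan. That quantity is also unbounded here, because a plan may use almost every node.

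The closest dimension-free results concern the restricted Santa Claus problem [11, 12]. For its submodular version, Bamas, Garg and Rohwedder [13] select weighted bundles while losing a factor $O(\log\log n)$. The approximation factor was recently improved to a constant [14]. These results give up a constant or larger factor of each player's value and limit resource use from above. We need to retain a $1-\epsilon$ fraction, control resource use from both sides, and preserve the optimal cost.

We borrow several ideas. Our priority rule extends the preference for smaller bundles in [13]. Lemma C.1 is a form of the partial resampling theorem [9], and repeated halving is standard in discrepancy theory [15]. The hardness proof uses random set systems in the manner of Feige [16] and Chuzhoy et al. [17], together with Behrend's digit encoding [18].

## 3 Our Contributions

1. We obtain accuracy $\epsilon\le\beta/2$ at no more than the optimal cost, with a budget error independent of the size of the grid. Costs and strategy sizes relative to the targets are arbitrary. The expected runtime is polynomial for fixed $\epsilon$ (Theorem 5.3).
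2. We prove a matching NP-hardness bound when $\epsilon$ is below a fixed power of $\beta/2$. It holds for the original formulation of [1], even with zero costs and no lower budgets (Theorem 5.1).
3. We prove a two-sided balancing lemma with no column sparsity assumption. It removes the dependence on dimension by exempting a small weighted fraction of every column (Lemma 5.2).

## 4 Net-Load Balancing in Smart Grids

### 4.1 Motivation

Consider one node and one interval. The target is $1$, the available curtailments are $0$ and $3$, and the budget and aggregate limit are both $3$. Costs are linear. The linear relaxation curtails $1$, and rounding to the nearest strategy curtails nothing.

A stronger relaxation must mix only plans that already nearly meet their targets. Rounding such a mixture is difficult because a plan can affect arbitrarily many budgets.

### 4.2 Net-Load Balancing Framework

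As in the offline model of [1], the operator controls all nodes and knows the strategies, costs and targets for the whole horizon. Our method keeps a list of candidate plans for each interval and repeatedly shortens the lists. When a node's total moves too far from its fractional value, some plans *release* that node and assign it an averaged strategy. Each plan releases only a small part of its curtailment. The averaged strategies are rounded at the end.

## 5 Net-Load Balancing Algorithms

### 5.1 Smart Grid Model

Table 1 lists the input. All numbers are nonnegative rationals. We assume $B_b>0$, $\alpha_b\le1$, $U_t>0$ and $\Gamma_t\le U_t\le\Gamma$.

**Table 1: Variables in the model**

| Variable | Meaning |
|---|---|
| $M,N,T$ | Numbers of nodes, strategies per node, and intervals |
| $\gamma_{bj}(t),\ c_{bj}(t)$ | Curtailment and cost of strategy $j$ at node $b$ in interval $t$ |
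| $[\Gamma_t,U_t]$ | Target and ceiling for interval $t$, called its window |
| $\Gamma$ | Aggregate curtailment limit |
| $[\alpha_bB_b,B_b]$ | Budget range of node $b$ |

An instance has *granularity* $\beta\in(0,1]$ if $\gamma_{bj}(t)\le\beta B_b$ for all $b,j,t$. Every instance has granularity $1$ once strategies that exceed their node's budget are deleted. Throughout, let
$$\varphi(x)=x\ln(1+x),\qquad h(x)=(1+x)\ln(1+x)-x .$$
We use the elementary bounds $\varphi(x)/2\le h(x)\le\varphi(x)\le x^2$ and $\varphi(\lambda x)\le\lambda^2\varphi(x)$, for $x\ge0$ and $\lambda\ge1$.

### 5.2 Minimum Cost Net-Load Balancing with Fairness

#### 5.2.1 ILP Formulation

A schedule sets $x_{bj}(t)\in\{0,1\}$ with $\sum_jx_{bj}(t)=1$. Write $\gamma_{bt}=\sum_j\gamma_{bj}(t)x_{bj}(t)$. The problem is to minimize $\sum_{b,j,t}c_{bj}(t)x_{bj}(t)$ subject to
$$\Gamma_t\le\sum_b\gamma_{bt}\le U_t,\qquad \sum_{b,t}\gamma_{bt}\le\Gamma,\qquad \alpha_bB_b\le\sum_t\gamma_{bt}\le B_b .$$
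Taking $U_t=\Gamma$ gives the fair ILP of [1]. Let OPT denote the optimal cost. An *$(\epsilon,\delta)$-schedule* satisfies, for all $t$ and $b$,
$$(1-\epsilon)\Gamma_t\le\sum_b\gamma_{bt}\le(1+\epsilon)U_t,\qquad \sum_{b,t}\gamma_{bt}\le(1+\epsilon)\Gamma,$$
$$(\alpha_b-\delta)B_b\le\sum_t\gamma_{bt}\le(1+\delta)B_b .$$

**Theorem 5.1.** *There is an absolute constant $C_1\ge1$ with the following property. Fix $\beta\in(0,1]$ and $\epsilon,\delta>0$ such that*
$$\epsilon\le(\beta/2)^{C_1},\qquad \varphi(\delta)\le\beta\ln(1/\epsilon)/C_1 .$$
*Among instances of granularity $\beta$, it is NP-hard to distinguish feasible instances from instances with no $(\epsilon,\delta)$-schedule. This holds with zero costs and all $\alpha_b=0$. It holds both when all $U_t=\Gamma$ and when $\Gamma=\sum_tU_t$.*

The proof is in Appendix A.

#### 5.2.2 Approximation Algorithm

Let $c_0$ be a sufficiently small absolute constant. Let $\kappa$ be the largest power of $1/2$ that is at most $c_0\epsilon^3$, and put $q=\kappa^{-3}$.

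A *plan* $P$ for interval $t$ selects one strategy per node. Write $\gamma_b(P)$ for its curtailment at node $b$, $|P|$ for its total curtailment, and $c(P)$ for its cost. Call $P$ *admissible* if
$$\sum_b\Big\lceil\frac{M\gamma_b(P)}{\kappa\Gamma_t}\Big\rceil\ge\frac M\kappa,\qquad \sum_b\Big\lfloor\frac{M\gamma_b(P)}{\kappa U_t}\Big\rfloor\le\frac M\kappa .$$
The first condition is omitted if $\Gamma_t=0$. Every plan with $|P|\in[\Gamma_t,U_t]$ is admissible, and every admissible plan satisfies
$$(1-\kappa)\Gamma_t\le|P|\le(1+\kappa)U_t .\tag{1}$$

The *plan LP* chooses a distribution over admissible plans for each interval. It minimizes expected cost, subject to the aggregate limit and the budget ranges holding in expectation. We round it with the following lemma, proved in Appendix C.

**Lemma 5.2 (Balancing).** *Let $g\ge2$ be an integer and $0<\theta\le1$. For each group $i$, row $b$ and $s\in\mathbb Z_g$, let $v_{ibs}\in[0,1]$, and put $\bar v_{ib}=\frac1g\sum_sv_{ibs}$. Let $u_{ib}\ge0$ satisfy $\sum_bu_{ib}\le1$ for each $i$. Suppose that $\Delta\ge1$, $d_b>0$ and $0<\Delta_b\le\Delta$ satisfy*
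$$\sum_i\bar v_{ib}\le d_b,\qquad d_b\,h(\Delta_b/d_b)\ge\ln(66g^3\Delta^2/\theta)\qquad\text{for every }b .$$
*Then there are shifts $X_i\in\mathbb Z_g$ and sets of rows $D_i$ such that, for all $i,b,s$,*
$$\sum_{b'\in D_i}u_{ib'}<\theta,\qquad \Big|\sum_{j:\,b\notin D_j}\big(v_{j,b,X_j+s}-\bar v_{jb}\big)\Big|\le\Delta_b .$$
*For rational data, they can be found in expected time polynomial in the input length, $\Delta$ and $\max_bd_b$.*

A *mixed plan* $y$ consists of an admissible plan $P(y)$, called its *anchor*, a set $E(y)$ of released nodes, and a distribution over strategies at each node. Outside $E(y)$, this distribution is concentrated on the anchor's strategy. We extend $\gamma_b(\cdot)$, $|\cdot|$ and $c(\cdot)$ to mixed plans by taking expectations.

There is one row for each node, and a row $0$ for the aggregate limit. For a mixed plan $y$ of interval $t$, define
$$a_b(y)=\frac{\gamma_b(y)}{B_b},\quad\beta_b=\beta\quad(b\ge1),\qquad a_0(y)=\frac{|P(y)|-(1-\kappa)\Gamma_t}{\Gamma},\quad\beta_0=3\kappa .$$

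**Algorithm 1: Accurate and fair net-load balancing**

1. For each nonnegative integer vector $(i_t)$ with $\sum_ti_t\le1/\kappa$, intersect the window of each interval $t$ with $[i_t\kappa\Gamma,(i_t+1)\kappa\Gamma]$. If no window becomes empty, solve the plan LP. Keep a feasible solution $(x_{tP})$ of least cost. From now on, $[\Gamma_t,U_t]$ denotes its narrowed window.

2. Let $S$ be the total support size of this solution. Let $\ell$ be the least power of two that is at least $\max(q,S/\kappa)$. Form a list $\mathcal L_t$ with $\lfloor\ell x_{tP}\rfloor$ copies of each plan $P$. Fill it to length $\ell$ with a cheapest plan in the support for interval $t$. No nodes are released yet.

3. While $\ell>1$, perform the following round.
   - Set $g=2$ if $\ell>q$, and $g=q$ if $\ell=q$. Split each list into groups of size $g$. Denote the members of group $i$ by $y_i^s$, $s\in\mathbb Z_g$.
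   - For each row, choose a rational $\rho_b$ with
   $$44\,\beta_b\frac{g\ln\ell}{\ell}\le\varphi(\rho_b)\le45\,\beta_b\frac{g\ln\ell}{\ell}.\tag{2}$$
   - Apply Lemma 5.2 with $\theta=\ell^{-3}$, $\Delta=\ell^2$ and
   $$v_{ibs}=\frac{a_b(y_i^s)}{\beta_b},\qquad d_b=\frac{2\ell}{g\beta_b},\qquad\Delta_b=\frac{\rho_b\ell}{g\beta_b}.$$
   The weights are $u_{i0}=1/3$ and, for $b\ge1$ (reading $0/0$ as $0$),
   $$u_{ib}=\frac1{3g}\sum_s\frac{\gamma_b(P(y_i^s))}{|P(y_i^s)|}+\frac13\cdot\frac{\sum_s\gamma_b(y_i^s)}{\sum_s|y_i^s|}.\tag{3}$$
   - In every member of group $i$, release each node of $D_i$ and replace its distribution by the group's average distribution at that node.
   - Choose the $s$ that minimizes $\sum_ic(y_i^{X_i+s})$. Keep only $y_i^{X_i+s}$ from group $i$, and divide $\ell$ by $g$.

4. One mixed plan remains per interval. Round its released nodes using Lemma B.1.

If $\Gamma\ge\sum_tU_t$ in the input, the aggregate limit is redundant. In that case we omit row $0$ and solve one plan LP with the original windows.

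**Theorem 5.3.** *There is an absolute constant $C_2$ with the following property. Let $\beta\in(0,1]$ and $0<\epsilon\le\beta/2$ be rational, and let*
$$\varphi(\delta)\ge C_2\,\beta\ln(1/\epsilon).$$
*On every feasible instance of granularity $\beta$, Algorithm 1 returns an $(\epsilon,\delta)$-schedule of cost at most* OPT. *Its expected runtime is $(T+1)^{O(\epsilon^{-3})}$ times a polynomial in the input length and $1/\epsilon$. If $\Gamma\ge\sum_tU_t$, the first factor is absent.*

Only the runtime is random: every output satisfies the guarantees. The proof is in Appendix B.

## 6 Results and Analysis

For fixed $\beta$ and $\epsilon$, let $\delta^*$ be the infimum of the $\delta$ for which an expected polynomial time algorithm finds an $(\epsilon,\delta)$-schedule of cost at most OPT on every feasible instance of granularity $\beta$.

**Corollary 6.1.** *Assume NP ≠ RP. Let $\beta$ and $\epsilon\le(\beta/2)^{C_1}$ be as above, and put $L=\ln(1/\epsilon)$. Then, with absolute implied constants,*
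$$\delta^*=\begin{cases}\Theta\big(\sqrt{\beta L}\big)&\text{if }\beta L\le1,\\[2pt] \Theta\big(\beta L/\ln(1+\beta L)\big)&\text{if }\beta L\ge1.\end{cases}$$

*Proof.* An algorithm for parameters covered by Theorem 5.1 would put NP in RP: stop it after twice its expected time bound and check its output. Together with Theorem 5.3, this gives $\varphi(\delta^*)=\Theta(\beta L)$. Inverting $\varphi$ gives the formula. ∎

### 6.1 Unrestricted Strategies

For $\beta=1$, the best budget factor grows as $\log(1/\epsilon)/\log\log(1/\epsilon)$. Thus the two guarantees of [1] cannot simply be merged. Unless NP = RP, no constant budget factor is compatible with arbitrary accuracy. In this regime $\delta$ exceeds $1$, so the guarantee on lower budgets is vacuous.

### 6.2 Budgets That Span Many Intervals

If a budget covers many actions, then $\beta$ is small and both ends of the budget range are nearly respected. For fixed $\delta\le1$ and $\beta\to0$, the best attainable accuracy is $\exp(-\Theta(\delta^2/\beta))$, under the same assumption. It improves exponentially with the number of actions a budget can absorb, even when single strategies are as large as the targets.

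## 7 Conclusions

For small $\epsilon$, the price of combining accuracy, optimal cost and fairness is $\delta\ln(1+\delta)=\Theta(\beta\ln(1/\epsilon))$, unless NP = RP. The result is theoretical. Our constants are large, and we report no experiments. We do not claim tightness for $\epsilon>(\beta/2)^{C_1}$. Online operation, forecast errors and power flow constraints are outside our model.

# Appendix

## A NP-hardness: Proof of Theorem 5.1

We use the following standard consequence of the gap hardness of 3SAT-5 [16] and parallel repetition [19].

**Label Cover.** *For every fixed $0<\sigma\le1/2$, there are integers $r,r',K\le\sigma^{-O(1)}$ for which the following problem is NP-hard. The input is a simple bipartite graph with left degree $r'$ and right degree $r$, and a map $\pi_{tv}:[K]\to[K]$ for each edge $tv$. A labelling of the vertices satisfies $tv$ if $\pi_{tv}$ sends the label of $t$ to the label of $v$. The task is to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\sigma$ can.*

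Set
$$d=\lceil1/\beta\rceil,\qquad k=\lceil(1+\delta)d\rceil+1,\qquad\sigma=\frac1{12k^2},\qquad p=\frac{e^{-d\,h(k/d-1)}}{7k}.$$

A *pattern* is a family $Q=(Q_y)_{y\in[K]}$ of subsets of $[r]$, each of size at most $d$. Given a partial labelling $\lambda$ of $[r]$ by $[K]$, the *load* of $Q$ is the number of labelled $i$ with $i\in Q_{\lambda(i)}$. Call $\lambda$ *scattered* if at most $r/(6k)$ positions are unlabelled and no label occurs more than $r/(6k^2)$ times.

**Lemma A.1.** *There is a list of $m=\lceil r\ln(K+1)/p\rceil+1$ patterns such that every scattered labelling gives load at least $k$ to one of them.*

*Proof.* Form each $Q_y$ independently from $d$ uniform samples of $[r]$. Fix a scattered labelling, and let $f_y$ be the fraction of positions labelled $y$. The set $Q_y$ contains such a position with probability $p_y$, where
$$df_y(1-df_y)\le p_y\le df_y\le\frac d{6k^2}.$$
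These events are independent, and $d(1-\frac1{3k})\le\sum_yp_y\le d$.

Choosing $k$ distinct labels one at a time shows that
$$\sum_{|Y|=k}\prod_{y\in Y}p_y\ge\frac1{k!}\Big(\sum_yp_y-k\max_yp_y\Big)^k\ge\frac{d^k}{k!}\Big(1-\frac1{2k}\Big)^k\ge\frac{d^k}{2\,k!}.$$
Also $\prod_y(1-p_y)\ge\exp(-\sum_y(p_y+p_y^2))\ge e^{-d-1/6}$. Since $k!\le ek(k/e)^k$, exactly $k$ of the events occur with probability at least $p$. In that case the load is at least $k$.

There are at most $(K+1)^r$ partial labellings, and $(K+1)^r(1-p)^m<1$. Hence $m$ independent patterns work with positive probability. ∎

The list has constant size and can be found by exhaustive search.

*Construction.* The intervals are the left vertices. For each right vertex $v$, number its edges $1,\dots,r$, and create a *shared node* $(v,Q)$ for each pattern $Q$ in the list.

For an interval $t$ and a label $a$, let $S(t,a)$ contain $(v,Q)$ whenever $tv$ is the $i$th edge of $v$ and $i\in Q_{\pi_{tv}(a)}$. Add new private nodes to $S(t,a)$ until its size is exactly $s=r'm$. Define
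$$H=2sK^3,\qquad W=2ksK^2H,\qquad w_a=W+aH+a^2,\qquad G=3sKW .$$
Then $W<w_a\le w_K\le(1+1/k)W$.

Every node has a zero strategy in every interval. In interval $t$, a node also has a strategy of curtailment $w_a$ for each $a$ such that it belongs to $S(t,a)$. One further private node, the *selector* of $t$, has the strategies $G-sw_a$ for $a\in[K]$.

Shared nodes have budget $dw_K$ and private nodes have budget $dG$. The granularity is therefore $1/d\le\beta$. Set $\Gamma_t=G$ and $\Gamma=TG$, and set all costs and all $\alpha_b$ to zero. The argument works both with $U_t=\Gamma$ and with $U_t=G$.

*Exact plans encode labels.* Suppose that interval $t$ curtails exactly $G$. At most $sK$ nodes other than the selector can curtail, and they supply at most $2sKW<G$. So the selector uses some strategy $G-sw_a$. The other nonzero strategies satisfy
$$w_{a_1}+\dots+w_{a_n}=sw_a,\qquad n\le sK .$$
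On each side, the terms other than the multiples of $W$ sum to less than $W$, and the squares sum to less than $H$. Dividing with remainder by $W$ and then by $H$ gives
$$n=s,\qquad\sum_ia_i=sa,\qquad\sum_ia_i^2=sa^2 .$$
Hence $\sum_i(a_i-a)^2=0$. Only the $s$ nodes of $S(t,a)$ offer $w_a$, so all of them use it.

*Completeness.* Take a labelling that satisfies all edges. In each interval $t$, with label $a$, let $S(t,a)$ curtail $w_a$ per node and let the selector curtail $G-sw_a$. Every interval curtails exactly $G$. If $v$ has label $y$, the node $(v,Q)$ is used $|Q_y|\le d$ times. Private nodes are used at most once. The instance is feasible.

*Soundness.* Suppose that at most a fraction $\sigma$ of the edges can be satisfied, and that an $(\epsilon,\delta)$-schedule exists. Assume
$$12kG\epsilon\le1;\tag{4}$$
we verify this below. Each interval curtails an integer greater than $G-1$, and hence at least $G$. By the aggregate limit, at most $\epsilon GT\le T/(12k)$ intervals curtail more than $G$. Give every other interval the label that its plan encodes.

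Projecting these labels gives a partial labelling of the edges at each right vertex. By regularity and Markov's inequality, at most half of the right vertices have more than $r/(6k)$ unlabelled edges. Fewer than half see one label more than $r/(6k^2)$ times. Otherwise, giving them those labels would satisfy more than a fraction $\sigma$ of the edges.

So some right vertex has a scattered labelling. By Lemma A.1, one of its shared nodes is used at least $k$ times. That node curtails at least
$$kW\ge\frac{k^2}{k+1}w_K>(k-1)w_K\ge(1+\delta)dw_K ,$$
which is a contradiction.

*Parameters.* We have $G=12ks^3K^6$ and $r,r',K\le k^{O(1)}$. Therefore
$$\ln(12kG)\le O(\ln k)+3d\,h(k/d-1).$$
Since $k/d-1\le2\max(\delta,2/d)$ and $d\le2/\beta$,
$$d\,h(k/d-1)\le8\varphi(\delta)/\beta+16 .$$
Also $\ln k\le\ln(6/\beta)+\ln(1+\delta)$ and $\ln(1+\delta)\le1+\varphi(\delta)$. Thus
$$\ln(12kG)=O\big(\ln(2/\beta)+\varphi(\delta)/\beta\big).$$
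For a large enough $C_1$, the hypotheses of the theorem imply (4). ∎

## B Proof of Theorem 5.3

We include row $0$. When it is omitted, the statements about the aggregate are not needed. All estimates for small $\kappa$ hold once $c_0$ is small enough.

The last step of the algorithm uses the argument of Beck and Fiala [3].

**Lemma B.1.** *Suppose that each interval $t$ has one mixed plan, and that every strategy in the support of a released node curtails at most $\kappa U_t$. In polynomial time we can select one strategy from each support without increasing the cost. Each node total changes by at most $3\beta B_b$, each interval total by at most $3\kappa U_t$, and the aggregate by at most $3\kappa\Gamma$.*

*Proof.* Replace each distribution by a cheapest one on its support with the same mean curtailment. A basic solution uses at most two strategies, so it is described by one variable in $[0,1]$. This variable occurs in three totals. Its coefficients have absolute value at most $\beta B_b$, $\kappa U_t$ and $\kappa\Gamma$, respectively.

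Call a total *active* if it contains more than three fractional variables. There are fewer active totals than fractional variables. We can therefore move the fractional variables, keeping the active totals fixed and not increasing the cost, until one variable becomes integral. Repeat this step. A total changes only after it contains at most three fractional variables, which gives the bounds. ∎

*Correctness.* Take an optimal schedule and set $i_t=\lfloor\sum_b\gamma_{bt}/(\kappa\Gamma)\rfloor$. This vector is tried in Step 1, and the schedule is feasible for its plan LP. The selected LP solution therefore costs at most OPT.

Each narrowed window lies inside the original one and has width at most $\kappa\Gamma$. By (1), $0\le a_0(y)\le3\kappa$. Hence $0\le a_b(y)\le\beta_b$ and $\kappa\le\beta_b\le1$ for every row. Define
$$\mu_b=\frac1\ell\sum_t\sum_{y\in\mathcal L_t}a_b(y),\qquad\xi=\frac{1-\kappa}{\Gamma}\sum_t\Gamma_t .$$
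The corresponding expectations in the LP solution satisfy $\alpha_b\le\mu_b\le1$ for $b\ge1$, and $\mu_0+\xi\le1$. Step 2 moves total probability at most $S/\ell\le\kappa$. It therefore changes each $\mu_b$ by at most $\kappa$.

We claim that, at the start of every round, each $\mu_b$ is within $2\kappa$ of its LP value. Assume this for the current round. Then $\sum_i\bar v_{ib}=\ell\mu_b/(g\beta_b)\le d_b$. By (2),
$$d_b\,h(\Delta_b/d_b)=\frac{2\ell}{g\beta_b}h(\rho_b/2)\ge\frac{\ell}{4g\beta_b}\varphi(\rho_b)\ge11\ln\ell\ge\ln(66g^3\Delta^2/\theta).$$
Since $\ell\ge\kappa^{-3}$, we have $\rho_b\le\max(2,45\ln\ell)\le\sqrt\ell$ and $1/\beta_b\le\sqrt\ell$. Thus $\Delta_b\le\Delta$. The weights of each group sum to at most $1$, so Lemma 5.2 applies.

Since $u_{i0}>\theta$, no $D_i$ contains row $0$. The surviving member of group $i$ contributes $\beta_b\bar v_{ib}$ to row $b$ if $b\in D_i$, and $\beta_bv_{i,b,X_i+s}$ otherwise. The round therefore changes $\mu_b$ by at most $g\beta_b\Delta_b/\ell=\rho_b$.

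In rounds with $g=2$, we have $\rho_b=O(\sqrt{\ln\ell/\ell})$. These errors sum to $O(\sqrt{\ln q/q})\le\kappa$, which proves the claim by induction. Let $\rho_b^*$ denote the value of $\rho_b$ in the last round. At the end, $\mu_b$ is within $2\kappa+\rho_b^*$ of its LP value, and
$$44\beta_b\ln q\le\varphi(\rho_b^*)\le45\beta_b\ln q .\tag{5}$$

*Cost.* Consider the total cost of all lists, divided by $\ell$. After Step 2 it is at most OPT, because probability was moved only to cheapest plans. Averaging distributions within a group preserves it. The $g$ choices of $s$ partition the mixed plans into $g$ classes, and we keep the cheapest class. So this quantity never increases. By Lemma B.1, the output costs at most OPT.

*Released curtailment.* From (3), $\sum_{b\in D_i}u_{ib}<\ell^{-3}$ and $g\le\ell$, we obtain
$$\sum_{b\in D_i}\gamma_b(P(y_i^s))\le3\ell^{-2}|P(y_i^s)|\quad\text{for every }s,\tag{6}$$
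$$\sum_s\sum_{b\in D_i}\gamma_b(y_i^s)\le3\ell^{-3}\sum_s|y_i^s| .\tag{7}$$
The rounds have distinct values of $\ell$, all powers of two that are at least $q$. Hence $\sum_\ell\ell^{-2}\le\frac43q^{-2}$.

Summing (6) over the rounds shows that the released nodes of a final mixed plan carry at most a fraction $\kappa$ of its anchor's curtailment.

A strategy that enters the support of a released node either was already in such a support or is an anchor's strategy covered by (6). By induction and (1), it curtails at most $6q^{-2}U_t\le\kappa U_t$. Thus Lemma B.1 applies.

We also bound the curtailment that released nodes actually receive. Let
$$R_t=\sum_{y\in\mathcal L_t}\sum_{b\in E(y)}\gamma_b(y),$$
and let $A_t(\ell)=\sum_{y\in\mathcal L_t}|P(y)|$ at the start of the round with list length $\ell$. Then $\sum_{y\in\mathcal L_t}|y|\le A_t(\ell)+R_t$. By (7), this round increases $R_t$ by at most $3\ell^{-3}(A_t(\ell)+R_t)$. Initially $R_t=0$, and $\prod_\ell(1+3\ell^{-3})\le2$. So at the end
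$$R_t\le6\sum_\ell\ell^{-3}A_t(\ell).$$
We have $A_t(\ell)\le2\ell U_t$ by (1), and $\sum_tA_t(\ell)=\ell\Gamma(\mu_0+\xi)\le2\ell\Gamma$ by the claim. Since $16q^{-2}\le\kappa$,
$$R_t\le\kappa U_t,\qquad\sum_tR_t\le\kappa\Gamma .\tag{8}$$

*Approximation Guarantee.* Let $P_t$ be the final anchor of interval $t$. Nodes that were never released follow $P_t$, so the interval curtails at least
$$(1-\kappa)|P_t|\ge(1-\kappa)^2\Gamma_t\ge(1-\epsilon)\Gamma_t .$$
By (1), (8) and Lemma B.1, it curtails at most
$$|P_t|+R_t+3\kappa U_t\le(1+5\kappa)U_t\le(1+\epsilon)U_t .$$

The aggregate curtailment is at most
$$\Gamma(\mu_0+\xi)+4\kappa\Gamma\le(1+6\kappa+\rho_0^*)\Gamma .$$
By (5), $\rho_0^*=O(\sqrt{\kappa\ln(1/\kappa)})$. Hence $6\kappa+\rho_0^*\le\kappa^{1/3}\le\epsilon$.

Node $b$ misses its range by at most $(2\kappa+\rho_b^*+3\beta)B_b$. By (5), $(\rho_b^*)^2\ge\varphi(\rho_b^*)\ge\beta$, so $\rho_b^*\ge\beta\ge\kappa$. The error is therefore at most $6\rho_b^*B_b$. Finally,
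$$\varphi(6\rho_b^*)\le36\cdot45\,\beta\ln q\le C_2\,\beta\ln(1/\epsilon)$$
for a large enough $C_2$. Since $\varphi$ is increasing, $6\rho_b^*\le\delta$.

*Runtime.* Step 1 tries at most $(T+1)^{1/\kappa}$ vectors. The admissible plans of an interval are the accepting paths of a layered graph with one layer per node and one arc per state and strategy. A state records the two partial sums in the definition of admissibility. The first is truncated at $M/\kappa$, and the second may not exceed $M/\kappa$.

The graph has $O(M^3N/\kappa^2)$ arcs. Costs and curtailments are sums over arcs, so the plan LP is a polynomial-size LP with one unit flow per interval. Path decomposition gives a solution of polynomial support.

The initial list length is thus polynomial in the input length and $1/\epsilon$. All probabilities in mixed plans are multiples of its reciprocal. There are logarithmically many rounds, and each takes expected polynomial time by Lemma 5.2. ∎

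## C Proof of Lemma 5.2

We first prove the form of partial resampling [9] that we need.

**Lemma C.1.** *Let $X_1,\dots,X_n$ be independent variables with finite ranges, and let $\Omega_1,\dots,\Omega_n$ be disjoint finite sets. Each $\omega\in\Omega_i$ has a set $S_\omega\subseteq[n]$ containing $i$, and a function $F_\omega\ge0$ of the variables in $S_\omega$. Put $f_i=\sum_{\omega\in\Omega_i}F_\omega$. Suppose that, for some $\eta>0$ and every $j$,*
$$\sum_{\omega:\,j\in S_\omega}(1+\eta)^{|S_\omega|}\,\mathbb EF_\omega\le\eta .\tag{9}$$
*Sample all variables. While some $f_i\ge1$, select the least such $i$, draw $\omega\in\Omega_i$ with probability $F_\omega/f_i$, and resample the variables in $S_\omega$. The expected number of steps is at most $\eta n$.*

*Proof.* Generate all successive samples $X_j^{(0)},X_j^{(1)},\dots$ in advance. Associate with each step a witness tree [10], whose root is labelled by the term drawn at that step. Scan the earlier steps backwards. Attach each term below a deepest vertex whose set meets its set, if such a vertex exists.

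If two vertices have intersecting sets, the earlier one is deeper. If a vertex contains $j$, every earlier step that resampled $X_j$ is in the tree. Consequently, different steps have different trees. Moreover, at the step of vertex $p$, each variable $j$ in its set holds the value $X_j^{(k(p,j))}$, where $k(p,j)$ counts the deeper vertices containing $j$.

Fix a tree that can occur, and write $\omega_p$ for the label of $p$. Let $\widehat F_p$ be $F_{\omega_p}$ evaluated at these samples. Different vertices use disjoint samples, so the $\widehat F_p$ are independent.

Now condition on all the samples. If $\omega_p\in\Omega_i$, define the *trial* of $p$ as the step at which $i$ is selected while $X_i$ has been resampled exactly $k(p,i)$ times. There is at most one such step, because it resamples $X_i$. Different vertices have different trials. The trial *succeeds* if the variables in $S_{\omega_p}$ hold the prescribed samples and $\omega_p$ is drawn.

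The past determines whether the next step is the trial of $p$. If it is, then $f_i\ge1$, so it succeeds with conditional probability at most $\widehat F_p$. Assign $p$ the value $\widehat F_p$ before its trial and the indicator of success afterwards. The product of these values is a nonnegative supermartingale. The tree can occur only if all trials succeed, which has conditional probability at most $\prod_p\widehat F_p$. Averaging over the samples, the tree occurs with probability at most its *weight* $\prod_p\mathbb EF_{\omega_p}$.

It remains to sum the weights of all trees in which the children of each vertex have disjoint sets that meet the parent's set. We show by induction on height that those whose root contains $j$ have total weight at most $\eta$. The children of a root $\omega$ can be assigned to distinct variables of $S_\omega$ that they contain. By induction, the trees with this root have total weight at most $(1+\eta)^{|S_\omega|}\mathbb EF_\omega$. Now (9) completes the induction. Summing over $j$ bounds the expected number of steps by $\eta n$. ∎

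*Proof of Lemma 5.2.* Let the $X_i$ be independent and uniform on $\mathbb Z_g$, and put $\eta=1/(g\Delta)$.

*Priorities.* In row $b$, ignore the groups with $\bar v_{ib}=0$, since they contribute nothing. Order the others by decreasing $u_{ib}/\bar v_{ib}$, and let $J(i,b)$ be the prefix that ends at $i$. Then
$$u_{ib}\,\bar v_{jb}\le u_{jb}\,\bar v_{ib}\qquad\text{for }j\in J(i,b).\tag{10}$$
Define the prefix errors
$$Z_{ibs}=\sum_{j\in J(i,b)}\big(v_{j,b,X_j+s}-\bar v_{jb}\big).$$
Given the shifts, keep the longest prefix of row $b$, possibly empty, whose error is at most $\Delta_b$ in absolute value for every $s$. Put $b$ in $D_i$ for each later group $i$. This gives the required bound on every row. Also, $b\in D_i$ implies $|Z_{ibs}|>\Delta_b$ for some $s$. It remains to find shifts for which every $D_i$ has weight below $\theta$.

*Tests.* Fix $i,b,s$. Put $x=\Delta_b/d_b$, $J=J(i,b)$ and $V=\sum_{j\in J}\bar v_{jb}\le d_b$. For $z\in\{1+x,(1+x)^{-1}\}$, define
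$$\psi_j=1+(z-1)v_{j,b,X_j+s},\qquad H_{ibsz}=\zeta\prod_{j\in J}\psi_j ,$$
where $\zeta$ is a rational between $z^{-V}(1+x)^{-\Delta_b}$ and twice this number.

By convexity, $1+(z-1)v\ge z^v$ on $[0,1]$. Hence $H_{ibsz}\ge z^{Z_{ibs}}(1+x)^{-\Delta_b}$. If $|Z_{ibs}|>\Delta_b$, this is at least $1$ for one choice of $z$. Define
$$f_i=\frac1\theta\sum_{b,s,z}u_{ib}H_{ibsz},$$
where $b$ ranges over the rows with $\bar v_{ib}>0$. Then $\sum_{b\in D_i}u_{ib}\le\theta f_i$, so it suffices to make every $f_i<1$.

Both choices of $z$ satisfy $0\le z-1-\ln z\le x-\ln(1+x)$. By independence,
$$\mathbb EH_{ibsz}\le2\exp\big(V(z-1-\ln z)-\Delta_b\ln(1+x)\big)\le2e^{-d_bh(x)}\le\frac{\theta}{33g^3\Delta^2}=:\pi .\tag{11}$$

*Expansion.* Write $\psi_j=m_j+r_j$, where $m_j>0$ is the minimum of $\psi_j$ and $r_j\ge0$. Put $\tau_j=\mathbb Er_j/\mathbb E\psi_j$.

If $z>1$, then $\mathbb Er_j\le x\bar v_{jb}$ and $\mathbb E\psi_j\ge1$. If $z<1$, then $\mathbb Er_j\le(1-z)g\bar v_{jb}$ and $\mathbb E\psi_j\ge z$. In both cases,
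$$\tau_j\le gx\,\bar v_{jb},\qquad\sum_{j\in J}\tau_j\le g\Delta_b\le1/\eta .\tag{12}$$

Expanding the products writes $f_i$ as a sum of terms indexed by $\omega=(i,b,s,z,Y)$ with $Y\subseteq J$:
$$F_\omega=\frac{u_{ib}}\theta\,\zeta\prod_{j\in Y}r_j\prod_{j\in J\setminus Y}m_j,\qquad S_\omega=Y\cup\{i\}.$$
For fixed $i,b,s,z$, (11) and (12) give
$$\sum_Y(1+\eta)^{|Y|+1}\,\mathbb EF_\omega=(1+\eta)\frac{u_{ib}}\theta\,\mathbb EH_{ibsz}\prod_{j\in J}(1+\eta\tau_j)\le\frac{2e\pi u_{ib}}\theta .$$
Restricting the sum to sets $Y$ that contain a given $j$ multiplies it by $(1+\eta)\tau_j/(1+\eta\tau_j)\le2\tau_j$.

*Verification of (9).* Fix $j$. If $j\in S_\omega$, then $i=j$ or $j\in Y$. There are $2g$ pairs $(s,z)$, so the left side of (9) is at most
$$\frac{4eg\pi}\theta\Big(\sum_bu_{jb}+2g\sum_b\frac{\Delta_b}{d_b}\sum_{i:\,j\in J(i,b)}u_{ib}\,\bar v_{jb}\Big).$$
By (10), the innermost sum is at most $u_{jb}\sum_i\bar v_{ib}\le u_{jb}d_b$. This is the step that removes the dependence on the number of rows. The whole expression is therefore at most
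$$\frac{4eg\pi}\theta(1+2g\Delta)\le\frac{12e}{33\,g\Delta}<\eta .$$
Lemma C.1 now yields shifts with every $f_i<1$.

Each resampling step takes expected polynomial time, since the terms need not be listed. We draw $(b,s,z)$ with probability proportional to $u_{ib}H_{ibsz}$, and then put each $j\in J$ into $Y$ independently with probability $r_j/\psi_j$. All these numbers are rationals of length polynomial in the input length, $\Delta$ and $\max_bd_b$. ∎
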